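# The Limiting Gap of Semidefinite RLT Relaxations for Quadrified Polynomial Programs over a Box

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sherali and Tuncbilek showed that the Reformulation-Linearization Technique (RLT), applied jointly to all quadratic reformulations of a polynomial program, is no stronger than direct RLT of the same degree. We ask how far their joint relaxation can be improved for box-constrained problems of degree $\delta\ge2$. We admit auxiliary monomials of every degree, add Shor's semidefinite constraint, and multiply up to $r\ge2$ bound factors. For boxes with $0\le \ell_j\le\rho u_j$, $\rho<1$, and any number of variables, the worst-case gap relative to the objective range is at least $\frac12[T_{\delta-2}(\kappa)-1]$, where $\kappa=(3+\rho)/(1-\rho)$ and $T_k$ is the Chebyshev polynomial. For fixed $\delta$ and $\rho$, it exceeds this value by only $O(1/r)$. On the unit box with $n$ variables, if $\delta$ is fixed, $r\to\infty$ and $(\ln n)/r\to\alpha$, the worst-case gap tends to $\frac12[T_{\delta-2}(1+2\tanh(\alpha/2))-1]$.

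**Key words:** Polynomial programming, reformulation-linearization technique, quadrification, semidefinite relaxations, Chebyshev polynomials.

## 1. Introduction

In this paper, we study the limits of quadrification as a means of bounding the polynomial program

$$\textbf{PP}:\quad \text{Minimize }\{\phi(x):x\in\Omega\},\qquad \Omega=\{x:\ell_j\le x_j\le u_j,\ j=1,\dots,n\},$$

where $0\le\ell_j<u_j$ and $\phi$ has degree at most $\delta$. We write $\nu[\cdot]$ for optimal values.

Shor [19] converts such a problem into a quadratic one by introducing variables for monomials. Sherali and Tuncbilek [18] combine all such *quadrifications* and multiply the bound factors of the monomials in pairs. They prove that the resulting program $LP(\overline{QPP})$ is dominated by the direct RLT relaxation $LP(PP)$. Dalkiran and Ghalami [8] and González-Rodríguez and Naoum-Sawaya [9] compare further degree reduction schemes. Khajavirad [11] and Schutte and Walter [16] relate the multilinear case on the unit box to flower inequalities.

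These comparisons concern linear relaxations, whereas Shor's own bound is semidefinite. Semidefinite cuts have been added to polynomial RLT by Sherali, Dalkiran and Desai [17]. For quadratic objectives, the lowest level of this combination is exact in two variables but not in three (Anstreicher and Burer [3]). Lasserre's hierarchy [12] converges to $\nu[PP]$, but it uses localizing matrices, which Shor's relaxation of the quadrified problem lacks. On the centered box $[-1,1]^n$, bounds on the monomials can take their place, by a theorem of Berg, Christensen and Ressel [4]; see also Lasserre and Netzer [13]. One might therefore expect that semidefinite constraints and enough auxiliary monomials would close the gap of $LP(\overline{QPP})$.

We show that a gap remains, and we compute it asymptotically. Let $SP_r$ be the relaxation with monomials of all degrees, Shor's constraint, and products of up to $r$ bound factors. For $0\le\rho<1$, define

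$$\Gamma_\rho(n,\delta,r)=\sup\frac{\nu[PP]-\nu[SP_r]}{\max_\Omega\phi-\min_\Omega\phi},$$

where the supremum is over nonconstant $\phi$ of degree at most $\delta$ and boxes with $\ell_j\le\rho u_j$ for all $j$. Put

$$\kappa=\frac{3+\rho}{1-\rho},\qquad G_k(\lambda)=\frac{T_k(\lambda)-1}{2}.$$

For $\delta,r\ge2$, Theorem 1 gives

$$G_{\delta-2}(\kappa)\le\sup_n\Gamma_\rho(n,\delta,r)\le\min\Big\{G_\delta(\kappa),\ G_{\delta-2}(\kappa)+\frac{C(\delta,\rho)}{r}\Big\}.\tag{1}$$

The lower bound survives the addition of all valid inequalities with a fixed number of terms, whatever their degree. Theorem 2 treats the unit box, which is the scaling used for the computations in [18]. For fixed $\delta\ge2$, it gives

$$\Gamma_0(n,\delta,r)\to G_{\delta-2}\Big(1+2\tanh\frac\alpha2\Big)\quad\text{as } r\to\infty,\ \ \frac{\ln n}{r}\to\alpha\in[0,\infty].\tag{2}$$

Thus the gap for quadratic objectives tends to zero uniformly in $n$. For $\delta\ge3$ on the unit box, it tends to zero as $r\to\infty$ exactly when $(\ln n)/r\to0$. We are not aware of an earlier determination of this limiting gap.

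The index $\delta-2$ appears on both sides for different reasons. In the examples, two degrees are spent on selecting a coordinate that has left the box. In the upper bound, an estimate of Grothendieck type shows that this loss of two degrees cannot be avoided.

## 2. Semidefinite RLT Applied to Quadrified Polynomial Programs

Dividing $x_j$ by $u_j$ only rescales the monomials, so we assume $u_j=1$ and $\ell_j\le\rho$. For $a\in\mathbb Z_+^n$, write $x^a=\prod_jx_j^{a_j}$ and $|a|=\sum_ja_j$. The relaxation is built in three steps.

**Step 1** *(Quadrification and Linearization).* Introduce a variable $L(x^a)$ for every monomial, with $L(1)=1$, and extend $L$ linearly to all polynomials. All quadrification identities then hold automatically.

**Step 2** *(Bound-Factor Products).* Call $x^a-\ell^a$ and $1-x^a$, for $a\ne0$, *compound factors*. Impose

$$L(F)\ge0\quad\text{for every product $F$ of at most $r$ compound factors.}\tag{3}$$

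**Step 3** *(Shor's Constraint).* Require the matrix $(L(x^{a+b}))_{a,b}$ to be positive semidefinite, that is,

$$L(q^2)\ge0\quad\text{for every real polynomial } q.\tag{4}$$

The resulting problem is

$$\mathbf{SP}_r:\quad\text{Minimize }\{L(\phi): L(1)=1,\ (3),\ (4)\}.$$

For $r=2$, the constraints (3) contain all the constraints (7) of [18], without the restrictions on degrees and exponents. In general, they also contain the direct RLT constraints of order $r$.

REMARK 1. Keeping only the variables and constraints of degree at most $\delta'\ge\delta$ gives a finite semidefinite program. Since $|L(x^a)|\le1$, a diagonal argument shows that its value increases to $\nu[SP_r]$ as $\delta'\to\infty$. Our lower bounds on the gap therefore hold for every $\delta'$. Our upper bounds concern the limit only. ∎

It is convenient to express the gap as

$$1+2\Gamma_\rho(n,\delta,r)=\sup\{L(p): L\text{ feasible},\ \deg p\le\delta,\ |p|\le1\text{ on }\Omega\},\tag{5}$$

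where the supremum also runs over the permitted boxes. To obtain "$\le$", rescale $-\phi$ affinely to have range $[-1,1]$. For "$\ge$", note that $\Gamma_\rho\ge0$, and that if $L(p)>1$, then $\phi=-p$ has relative gap at least $(L(p)-1)/2$.

We also use the centered coordinates

$$z_j=\frac{2x_j-1-\ell_j}{1-\ell_j},$$

in which $\Omega$ becomes $[-1,1]^n$.

Two classical results will be needed.

**(A)** If $L(1)=1$, (4) holds, and $|L(x^a)|\le1$ for all $a$, then $L$ is the expectation under a probability measure on $\{x:|x_j|\le1\text{ for all }j\}$ [4].

**(B)** If a real univariate polynomial $g$ of degree at most $k$ satisfies $|g|\le1$ on $[-1,1]$, then $|g(\lambda)|\le T_k(\lambda)$ for $\lambda\ge1$ [15].

## 3. The Worst-Case Gap of $SP_r$

We first show that a feasible solution is a random point, each of whose coordinates rarely falls far below its lower bound. We then bound the expectation of a polynomial at such a point. Finally, we show conversely that rare excursions below the bounds can be made feasible at small cost.

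PROPOSITION 1. *Let $r\ge2$. Every feasible $L$ is the expectation for a random point $x\in[-1,1]^n$, whose centered coordinates satisfy $z\in[-\kappa,1]^n$ and*

$$\Pr(z_j<-\lambda)\le\lambda^{-(r-1)}\qquad\text{for all }\lambda\ge1.\tag{6}$$

*If $\ell_j=0$, then also*

$$\Pr(x_j\le-\tau)\le\Big(\frac{1-\tau}{1+\tau}\Big)^{r-1}\qquad\text{for }0<\tau<1.\tag{7}$$

*Proof.* The single factors in (3) give $0\le L(x^a)\le1$, so (A) applies. From $|x_j|\le1$ and $\ell_j\le\rho$, we get $-\kappa\le z_j\le1$.

Let $k$ be the even member of $\{r-1,r\}$. The identity

$$1-z_j^k=\Big(\frac{1+z_j}2+\frac{1-z_j}2\Big)^k-\Big(\frac{1+z_j}2-\frac{1-z_j}2\Big)^k$$

expresses $1-z_j^k$ as a nonnegative combination of products of $k$ bound factors. Hence $\mathbb E z_j^k\le1$, and (6) follows from Markov's inequality.

Now let $\ell_j=0$ and $0<\theta<1$. The function $(1-\theta x_j)^{-(r-1)}-(1+\theta x_j)^{-(r-1)}$ has a power series with nonnegative coefficients that converges uniformly on $[-1,1]$. By (3), $\mathbb E[x_j^h(1-x_j)^{r-1}]\ge0$ for every integer $h\ge0$. Consequently,

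$$\mathbb E\Big(\frac{1-x_j}{1+\theta x_j}\Big)^{r-1}\le\mathbb E\Big(\frac{1-x_j}{1-\theta x_j}\Big)^{r-1}\le\Big(\frac2{1+\theta}\Big)^{r-1}.$$

The integrand on the left is nonnegative and decreasing in $x_j$. Applying Markov's inequality and letting $\theta\to1$ gives (7). ∎

For a complex array $M$ with $d$ indices, define

$$\|M\|=\inf\Big\{\sum_h\|f^{h,1}\|_\infty\cdots\|f^{h,d}\|_\infty:\ M=\sum_hf^{h,1}\otimes\cdots\otimes f^{h,d}\Big\}.$$

This norm is submultiplicative under the entrywise product. Inserting the all-ones vector $\mathbf 1$ as a further tensor factor does not increase it. We write $J$ for the all-ones array.

For arrays with two indices, the next proposition follows from Grothendieck's inequality. Our proof combines the averaging argument behind the theorem of Bohnenblust and Karlin [6] with products like those in Blei's proof of that inequality [5].

PROPOSITION 2. *Let $d\ge1$ and $0<\varepsilon\le1$. Let $e^1,\dots,e^d\in[0,1]^n$ and $c\in[-1,1]^n$ be random vectors with any joint distribution, and suppose that $\mathbb Ee^l_j\le\varepsilon$ for all $l,j$. Then, for constants depending only on $d$,*

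*(a)* $\ \|\mathbb E\,e^1\otimes\cdots\otimes e^d\|\le C_d\,\varepsilon$,

*(b)* $\ \|\mathbb E\,e^1\otimes\cdots\otimes e^d\otimes c\|\le C'_d\sqrt\varepsilon$.

*Proof.* We first claim that, for $\Delta>0$,

$$\|J+\zeta M\|\le1+\Delta\ \text{ for all complex }|\zeta|=1\quad\Longrightarrow\quad\|M\|\le6\Delta.\tag{8}$$

Indeed, averaging $\bar\zeta(J+\zeta M)^k$ over the unit circle, with the power taken entrywise, gives $k\|M\|\le(1+\Delta)^k$. Take $k=1$ if $\Delta\ge1$, and $k=\lfloor1/\Delta\rfloor\ge1/(2\Delta)$ otherwise.

We prove (a) by induction, with nondecreasing constants and $C_1=1$. Let $d\ge2$, and let $M$ be the array in (a). Choose $\tau_1=\tau_2\in\{1,\exp(\pm\mathrm i\pi/3)\}$ and $\tau_l=1$ for $l>2$. Since $|1-\tau_l|\le1$, each vector $\mathbf 1-\tau_le^l$ has entries of modulus at most one. Thus the array

$$\mathbb E\bigotimes_{l=1}^d(\mathbf 1-\tau_le^l)=J+(-1)^d\tau_1^2M+R$$

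has norm at most one. Here $R$ collects the terms containing between $1$ and $d-1$ of the vectors $e^l$. By induction, $\|R\|\le\Delta:=2^dC_{d-1}\varepsilon$.

It follows that $\|J+\zeta M\|\le1+\Delta$ at the three vertices of an equilateral triangle inscribed in the unit circle. By convexity, this also holds whenever $|\zeta|=1/2$. Now (8) gives $\|M\|\le12\Delta$, which proves (a).

For (b), let $M$ be the array in that statement, and fix $|\zeta|=1$. Let $s_1,\dots,s_d$ be uniform random signs, independent of each other and of the given vectors. Put

$$f^1=\mathbf 1-e^1-\mathrm i\zeta s_1e^1,\qquad f^l=\mathbf 1-e^l+s_le^l\quad(2\le l\le d),$$

$$f^{d+1}=\mathbf 1+\mathrm i\sqrt\varepsilon\,s_1\cdots s_d\,c.$$

Then $\|f^l\|_\infty\le1$ for $l\le d$, and $\|f^{d+1}\|_\infty\le1+\varepsilon$. Only two terms survive the average over the signs:

$$\mathbb E\bigotimes_{l=1}^{d+1}f^l=\mathbb E\Big[\bigotimes_{l=1}^d(\mathbf 1-e^l)\Big]\otimes\mathbf 1+\zeta\sqrt\varepsilon\,M.$$

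By (a), the first term is within $2^dC_d\varepsilon$ of $J$. Hence (8) yields $\sqrt\varepsilon\,\|M\|\le6(1+2^dC_d)\varepsilon$. ∎

PROPOSITION 3. *Let $\delta,r\ge2$ and $\lambda_0>1$. Let $z\in[-\lambda_0,1]^n$ be a random vector satisfying (6) for all $j$. If $\deg p\le\delta$ and $|p|\le1$ on $[-1,1]^n$, then*

$$\mathbb Ep(z)\le T_{\delta-2}(\lambda_0)+C(\delta,\lambda_0)/r.$$

*Proof.* Implied constants in this proof depend only on $\delta$ and $\lambda_0$. Put $c_j=\max\{z_j,-1\}$ and $e=(c-z)/(\lambda_0-1)\in[0,1]^n$, and define

$$g(s)=\mathbb E\,p(c+(1-s)e).$$

Then $g(\lambda_0)=\mathbb Ep(z)$. Since $e_j>0$ only when $c_j=-1$, the point $c+(1-s)e$ lies in $[-1,1]^n$ for $|s|\le1$. Hence $|g|\le1$ on $[-1,1]$.

The homogeneous components of $p$ are $O(1)$ on the cube, because their values at $y$ are the coefficients of the bounded polynomial $s\mapsto p(sy)$, $|s|\le1$. Homogenization and polarization therefore give a symmetric $\delta$-linear form $B$ on $\mathbb R^{n+1}$ with

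$$p(y)=B((1,y),\dots,(1,y)),$$

and $B$ is $O(1)$ on real vectors of sup norm at most one. Splitting into real and imaginary parts shows the same for complex vectors. Thus $|\langle B,M\rangle|=O(\|M\|)$ for every array $M$.

With $\tilde c=(1,c)$ and $\tilde e=(0,e)$, we have

$$g(s)=\sum_{k=0}^\delta\binom\delta k(1-s)^k\big\langle B,\ \mathbb E\,\tilde e^{\otimes k}\otimes\tilde c^{\otimes(\delta-k)}\big\rangle.\tag{9}$$

Write $\tilde e=\int_0^1e(t)\,dt$, where $e(t)$ is the indicator vector of $\{j:\tilde e_j>t\}$. By (6) and the convexity of $t\mapsto\lambda_0^t$,

$$\mathbb Ee(t)_j\le(1+(\lambda_0-1)t)^{-(r-1)}\le\lambda_0^{-(r-1)t}.$$

For $c'=\tilde c$ or $c'=\tilde e$, apply Proposition 2(b) to $e(t_1),\dots,e(t_{\delta-1}),c'$ and integrate. This gives

$$\|\mathbb E\,\tilde e^{\otimes(\delta-1)}\otimes c'\|\le C'_{\delta-1}\int_{[0,1]^{\delta-1}}\sum_{l=1}^{\delta-1}\lambda_0^{-(r-1)t_l/2}\,dt=O(1/r).$$

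The terms $k=\delta-1$ and $k=\delta$ in (9) are therefore $O(1/r)$ on $[-1,\lambda_0]$. The remaining terms form a polynomial of degree at most $\delta-2$, bounded by $1+O(1/r)$ on $[-1,1]$. Applying (B) to this polynomial proves the assertion. ∎

PROPOSITION 4. *Fix an integer $K\ge2$ and $t\in(\rho,1)$. There is a constant $C=C(K,t)$ and, for every $n$, a probability measure $\sigma$ on $[\rho,1]^n$ with the following property. Let $\mu$ be a probability measure on $[-t,t]^n$ with $\mu\{x_j<\rho\}\le\varepsilon$ for all $j$. Then*

$$\int q\,d(\mu+C\varepsilon\sigma)\ge0$$

*for every polynomial $q(x)$ that has at most $K$ terms and is nonnegative on $[\rho,1]^n$.*

*Proof.* Choose $\gamma\in(0,1)$ with $\gamma^{2K}>t$. Let $\sigma$ be uniform on the grid $\{1,\gamma,\dots,\gamma^{K-1}\}^n$, which lies in $[\rho,1]^n$.

Write $q=\sum_aq_ax^a$ and fix one of its exponents $a$. For each other exponent $b$, choose a coordinate $j=j(b)$ with $a_j\ne b_j$, and define

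$$(D_bf)(x)=f(x_1,\dots,\gamma x_j,\dots,x_n)-\gamma^{b_j}f(x).$$

This operator multiplies every monomial by a constant and annihilates $x^b$. Hence

$$\Big(\prod_bD_b\Big)q=q_ax^a\prod_b\big(\gamma^{a_{j(b)}}-\gamma^{b_{j(b)}}\big).\tag{10}$$

Set the chosen coordinates, of which there are at most $K-1$, equal to one, and draw the others from $\sigma$. Then $x^a\ge\gamma^{K|a|}$, and each difference on the right of (10) has modulus at least $(1-\gamma)\gamma^{|a|}$.

The left side of (10) is a sum of at most $2^K$ values of $q$ on the grid, with coefficients of modulus at most one. In each of these values, the chosen coordinates are fixed. Since $q\ge0$ on the grid, each value has expectation at most $K^K\int q\,d\sigma$. Therefore

$$|q_a|\,\gamma^{2K|a|}\le\Big(\frac{2K}{1-\gamma}\Big)^K\int q\,d\sigma.\tag{11}$$

Now draw $x$ from $\mu$ and put $\bar x_j=\max\{x_j,\rho\}$, so that $q(\bar x)\ge0$. The difference $x^a-\bar x^a$ has modulus at most $2t^{|a|}$, and it is nonzero with probability at most $|a|\varepsilon$. Thus

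$$\int q\,d\mu\ge-2\varepsilon\sum_a|q_a|\,|a|\,t^{|a|}.$$

Since $\sup_{h\ge0}h(t/\gamma^{2K})^h$ is finite, the result follows from (11). ∎

For the examples, let $H=\{0,1\}^s$ with addition modulo two, and let $N=2^s$. For $\omega,y\in H$ and $w\in\mathbb R^H$, put

$$\chi_\omega(y)=(-1)^{\omega\cdot y},\qquad\hat w(\omega)=\frac1N\sum_yw_y\chi_\omega(y).$$

Parseval's identity gives $\sum_\omega\hat w(\omega)^2\le1$ on $[-1,1]^H$, and $w=\chi_\omega$ puts all the weight on $\omega$. Selecting an index in this way is a known device; see Ambainis and de Wolf [2], and Bombal and Villanueva [7] for related trilinear forms.

THEOREM 1. *For all $\delta,r\ge2$ and $0\le\rho<1$, the inequalities (1) hold. For any fixed $K$, the lower bound remains true if $SP_r$ is augmented by $L(q)\ge0$ for all polynomials $q(x)$ that have at most $K$ terms and are nonnegative on $\Omega$.*

*Proof.* We use (5), writing $p$ in centered coordinates. For $z\in[-\kappa,\kappa]^n$, applying (B) to $s\mapsto p(sz/\kappa)$ gives

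$$|p(z)|\le T_\delta(\kappa).\tag{12}$$

The two upper bounds now follow from Proposition 1, together with (12) and Proposition 3, respectively.

For the lower bound, we may assume that $K\ge2^r$, so that the added inequalities include (3). Take $\Omega=[\rho,1]^{2N}$, with centered coordinates $z=(v,w)\in\mathbb R^H\times\mathbb R^H$, and let

$$p(v,w)=\sum_{\omega\in H}T_{\delta-2}(-v_\omega)\,\hat w(\omega)^2.\tag{13}$$

This polynomial has degree at most $\delta$, and $|p|\le1$ on the box.

Fix $\theta\in(0,1)$. Let $z^\omega$ be the point with $w=\theta\chi_\omega$, $v_\omega=-\theta\kappa$, and all other entries of $v$ zero. Then

$$p(z^\omega)=\theta^2T_{\delta-2}(\theta\kappa).$$

In the original coordinates, these $N$ points lie in $[-t,t]^{2N}$, where $t=\theta+(1-\theta)(1+\rho)/2\in(\rho,1)$. Under their uniform distribution $\mu$, each coordinate is below $\rho$ with probability at most $1/N$.

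By Proposition 4, the probability measure $(\mu+C\sigma/N)/(1+C/N)$ satisfies all the required inequalities, with $C$ independent of $N$. Its expectation $L$ satisfies (4) automatically, and

$$L(p)\ge\frac{\theta^2T_{\delta-2}(\theta\kappa)-C/N}{1+C/N}.$$

Let $N\to\infty$ and then $\theta\to1$. ∎

## 4. Dependence of the Gap on the Number of Variables

On the unit box, (7) allows some coordinate to reach $-\tau$ with substantial probability only if $n$ is at least of order $((1+\tau)/(1-\tau))^{r-1}$. To attain this limit, we must also prevent the bound-factor products from identifying $\omega$ through $w$. We do so by multiplying $\chi_\omega$ by random signs that look locally uniform but have a concentrated Fourier spectrum. The construction uses small-bias sets [14] and signs of weakly correlated Gaussians, as in Aaronson [1].

PROPOSITION 5. *Fix $\beta,\varepsilon>0$. For all sufficiently large $r$ and all $N=2^s\le2\exp(\beta r)$, there are a set $\Sigma\subseteq H$ with $|\Sigma|\le r^{C(\varepsilon)}$ and a random vector $\xi\in\{-1,1\}^H$ such that*

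*(a)* $\ \mathbb E\sum_{b\in\Sigma}\hat\xi(b)^2\ge1-\varepsilon$,

*(b) any $h\le r^3$ coordinates of $\xi$ take any given signs with probability at most $2\cdot2^{-h}$.*

*Proof.* Let $k=r^{16}$. For large $r$, we have $2N\exp(-kr^{-14}/2)<1$. By Hoeffding's inequality and a union bound, there are therefore $b_1,\dots,b_k\in H$ with

$$\Big|\frac1k\sum_{l=1}^k\chi_{b_l}(y)\Big|\le r^{-7}\qquad\text{for all }y\ne0.$$

For independent standard normal variables $g_l$, put

$$Y_y=k^{-1/2}\sum_lg_l\chi_{b_l}(y),\qquad\xi_y=\operatorname{sign}Y_y.$$

The $Y_y$ are standard normal, and their pairwise correlations are at most $r^{-7}$ in modulus. The covariance matrix of any $h\le r^3$ of them thus has eigenvalues in $[1-r^{-4},1+r^{-4}]$. Their joint density is at most

$$\Big(\frac{1+r^{-4}}{1-r^{-4}}\Big)^{h/2}$$

times that of independent centered normals of variance $1+r^{-4}$. This factor is at most two for large $r$, which proves (b).

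By the completeness of the Hermite polynomials, there is a polynomial $P$ of degree $D=D(\varepsilon)$ with $\mathbb E(\operatorname{sign}Y_y-P(Y_y))^2\le\varepsilon$. Let $\Sigma$ consist of all sums of at most $D$ of the $b_l$, so that $|\Sigma|\le(k+1)^D$. The Fourier transform of $y\mapsto P(Y_y)$ is supported in $\Sigma$. Parseval's identity therefore gives $\mathbb E\sum_{b\notin\Sigma}\hat\xi(b)^2\le\varepsilon$, which is (a). ∎

THEOREM 2. *Fix $\delta\ge2$. Along any sequence of pairs $(n,r)$ with $r\to\infty$ and $(\ln n)/r\to\alpha\in[0,\infty]$,*

$$\Gamma_0(n,\delta,r)\to G_{\delta-2}\big(1+2\tanh(\alpha/2)\big),$$

*where $\tanh\infty=1$.*

*Proof.* We begin with the upper bound, which for $\alpha=\infty$ is contained in Theorem 1. For finite $\alpha$, fix $\tau\in(\tanh(\alpha/2),1)$, so that $(1+\tau)/(1-\tau)>\exp\alpha$. By (7) and a union bound, the probability that some $x_j\le-\tau$ tends to zero, uniformly over feasible $L$.

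By (12), replacing each $z_j$ with $\max\{z_j,-1-2\tau\}$ therefore changes $\mathbb Ep(z)$ by $o(1)$. This replacement preserves (6), so Proposition 3 gives

$$L(p)\le T_{\delta-2}(1+2\tau)+o(1).$$

Now let $\tau$ decrease to $\tanh(\alpha/2)$.

For the lower bound, we may assume that $\alpha>0$. Fix $0<\tau<\tanh(\alpha/2)$ and $\varepsilon,\theta\in(0,1)$. Put

$$\Lambda=\frac{1+\tau}{1-\tau},\qquad t=\frac{1+\theta}2,$$

and fix $\beta$ with $\ln\Lambda<\beta<\alpha$. Take $N=2^s$ with $\exp(\beta r)\le N<2\exp(\beta r)$. Far enough along the sequence, $2N\le n$ and Proposition 5 applies.

Let $W\subseteq H$ be a maximal set whose translates $\omega+\Sigma$, $\omega\in W$, are disjoint. Maximality gives $H=W+\Sigma+\Sigma$, and so

$$|W|\ge N/|\Sigma|^2\ge\exp(\beta r)\,r^{-2C(\varepsilon)}.\tag{14}$$

We now work in the original coordinates $x=(v,w)\in[0,1]^W\times[0,1]^H$. Unused variables are set to zero, which does not affect feasibility. With $w'=2w-\mathbf 1$, define

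$$p(v,w)=\sum_{\omega\in W}T_{\delta-2}(1-2v_\omega)\sum_{b\in\omega+\Sigma}\widehat{w'}(b)^2.$$

Then $\deg p\le\delta$, and $|p|\le1$ on the box because the translates are disjoint.

Let $\mu_\omega$ be the distribution of the point with $v_\omega=-\tau$, all other entries of $v$ zero, and $w'_y=\theta\chi_\omega(y)\xi_y$. Let $\mu$ be the average of the $\mu_\omega$ over $W$. Since $T_{\delta-2}(1)=1$, Proposition 5(a) gives

$$\int p\,d\mu\ge\theta^2(1-\varepsilon)\,T_{\delta-2}(1+2\tau).\tag{15}$$

Define a measure $\sigma$ on the box as follows. Set $v=\tau\mathbf 1$. With probability $1/2$, set $w=\sqrt t\,\mathbf 1$, and otherwise draw $w$ from the uniform distribution $U$ on $\{1-t,t\}^H$.

Consider a product $F_0=w^c\prod_l(1-w^{c^l})$ with at most $r$ factors $1-w^{c^l}$, each with $c^l\neq0$. We claim that, for large $r$,

$$\int F_0\,d\mu_\omega\le8\int F_0\,d\sigma.\tag{16}$$

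Suppose first that $|c|>r^2/2$. Under $\mu_\omega$ we have $F_0\le t^{|c|}$, whereas for large $r$,

$$F_0(\sqrt t\,\mathbf 1)\ge t^{|c|/2}(1-\sqrt t)^r\ge t^{|c|}.$$

This proves (16) in that case.

If $|c|\le r^2/2$, delete the factors with $|c^l|>r^2/2$. The remaining product $F_1$ depends on at most $r^3$ coordinates. On $\{1-t,t\}^H$ and for large $r$,

$$F_1\ge F_0\ge(1-t^{r^2/2})^rF_1\ge F_1/2.$$

Proposition 5(b) now yields

$$\int F_0\,d\mu_\omega\le2\int F_1\,dU\le4\int F_0\,dU\le8\int F_0\,d\sigma,$$

which completes the proof of (16).

On the unit box, every product in (3) has the form $F=x^a\prod_l(1-x^{a^l})$, with at most $r$ factors $1-x^{a^l}$. These factors are nonnegative on $[-1,1]^n$. Thus $F$ can be negative under $\mu_\omega$ only if $x^a=v_\omega^jw^c$ with $j\ge1$, and this holds for at most one $\omega$.

For that $\omega$, suppose that $h\le r$ of the factors $1-x^{a^l}$ involve $v$. Let $F_0$ be the product of $w^c$ and the other factors. Then

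$$|F|\le\tau^j(1+\tau)^hF_0\ \text{ under }\mu_\omega,\qquad F\ge\tau^j(1-\tau)^hF_0\ \text{ under }\sigma.$$

With (16), it follows that every product $F$ in (3) satisfies

$$\int F\,d\mu\ge-\eta\int F\,d\sigma,\qquad\text{where }\eta=8\Lambda^r/|W|.$$

The expectation under $(\mu+\eta\sigma)/(1+\eta)$ is therefore feasible. Moreover, $\eta\to0$ by (14). From (5) and (15),

$$\liminf\,\big(1+2\Gamma_0(n,\delta,r)\big)\ge\theta^2(1-\varepsilon)\,T_{\delta-2}(1+2\tau).$$

Let $\theta\to1$, $\varepsilon\to0$ and $\tau\to\tanh(\alpha/2)$. ∎

## 5. A Numerical Comparison of the Relaxations

Table I evaluates the formulas on the unit box. An entry of 1 means that the error of the bound equals the whole range of the objective.

**Table I.** Worst-case relative gap of $SP_r$ on the unit box.

| $\delta$ | Upper bound, all $n$ and $r\ge2$ | Limit as $n\to\infty$, then $r\to\infty$ | Limit along $n=3^r$ |
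|---|---|---|---|
| 2 | 8 | 0 | 0 |
| 3 | 49 | 1 | 0.5 |
| 4 | 288 | 8 | 3 |
| 5 | 1681 | 49 | 12.5 |
| 6 | 9800 | 288 | 48 |

For each fixed $r$, including the pairwise products of [18], the worst-case gap on the unit box is $\Theta((3+2\sqrt2)^\delta)$ for $\delta\ge3$. We have not determined its exact value for fixed $r$.

Two examples on $[0,1]$ show that neither $LP(PP)$ nor $SP_2$ dominates the other. For $\phi=(x-\frac12)^2$, the relaxation $SP_2$ is exact, while $\nu[LP(PP)]=-1/4$. For $\phi=x(1-x)^2$, the relaxation $LP(PP)$ gives the optimal value zero. However, the measure with weights $(1\pm2^{-1/2})/2$ at $\pm2^{-1/2}$ has the positive, nonincreasing moments $L(x^k)=2^{-\lceil k/2\rceil}$. It is therefore feasible for $SP_2$, and it gives $L(\phi)=-1/4$.

Finally, although the quadratic gap is $O(1/r)$, it is positive for every $r$. On $[0,1]^5$, take the Horn form

$$\phi=\Big(\sum_jx_j\Big)^2-4\sum_jx_jx_{j+1},$$

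with indices modulo five. It is nonnegative on the nonnegative orthant [10], so $\nu[PP]=0$.

Consider a centered Gaussian vector with unit variances, covariance $0.6$ between cyclic neighbors, and all other covariances zero. It has $\mathbb E\phi=-1$, and all its moments are nonnegative by Isserlis' formula. Product Gauss–Hermite quadrature gives a probability measure $\pi_0$ on $[-b,b]^5$, with $b=O(\sqrt D)$, that has the same moments up to degree $D$.

Add to $\pi_0$ an atom of mass $2^{-D}$ at $2b\mathbf 1$, and call the result $\pi$. For a large fixed $D$, we have $\int\phi\,d\pi<0$. All moments of $\pi$ are positive, and $\int|x^a|\,d\pi\le3\int x^a\,d\pi$ for $|a|>D$. Hence there is a constant $C\ge1$ with

$$\int|x^a|\,d\pi\le C\int x^a\,d\pi\qquad\text{for all }a.$$

This inequality is preserved when we normalize $\pi$ and scale $[-2b,2b]^5$ onto $[-\eta,\eta]^5$, where $(1+\eta)^r=1+1/C$. Every product of at most $r$ factors $1-x^{a^l}$ is then within $1/C$ of one, so the scaled measure is feasible for $SP_r$. Since $\eta$ is of order $1/r$, we obtain $\Gamma_0(5,2,r)\ge c/r^2$ for an absolute constant $c>0$.
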